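# Optimal Frequency Control with Online Monotone Policies and Strictly Convex Costs: A Distributed Averaging Approach with Frequency Lead

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed averaging-based integral (DAI) control restores the frequency of a power network at least cost without measuring the load. Jiang, Cui, Zhang, and Cortés proved that it remains locally stable when its gains are replaced by learned monotone policies, provided that the policies are fixed and local and that the marginal costs are rescaled copies of one function. We remove these restrictions for the same lossless model by changing the controller in two ways. Each bus compares its marginal cost with bilateral clearing prices, and the policy input includes the frequency deviation multiplied by a lead time $\kappa$.

Suppose that the costs are differentiable and strictly convex, the optimal line angles are below $\pi/2$, and $\kappa$ exceeds the largest inertia-to-damping ratio $\tau$. Then one Lyapunov function certifies all monotone policies, including those that couple buses, have memory, or are retrained during operation. Under any positive lower bound on the policy gain, a policy-independent neighborhood is attracted to the optimum. Convergence is exponential if the marginal costs are bi-Lipschitz near the optimum. It is global if the flows are linear and the marginal costs are surjective. The threshold $\tau$ is exact on every network with at least two generators and smooth costs of positive curvature: for $0<\kappa<\tau$, some admissible policy is destabilizing.

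**Index Terms**—Economic dispatch, frequency control, Lyapunov stability, online learning.

## I. Introduction

When generation and demand in an AC grid differ, the frequency leaves its nominal value. The operator must close the gap and divide the effort economically among the available resources. As renewable generation makes imbalances larger and faster, there is growing interest in doing both with one distributed feedback law, and in learning that law from data.

Two families of distributed controllers have received most attention. Primal-dual controllers [6], [7] allow general convex costs, but they need the load or a model-based reconstruction of it. DAI controllers [2]–[5] need only frequency measurements and messages between neighbors, but their classical analysis requires quadratic costs. Dörfler and Grammatico [8] went beyond quadratic costs for a related broadcast scheme, under a scaling relation between the costs. Simpson-Porco [9] treated strongly convex costs, general stable plants, and directed communication. His result requires a sufficiently small gain and uses the inverse marginal cost as the policy.

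Jiang, Cui, Zhang, and Cortés [1] combined DAI with reinforcement learning (RL). Their main theorem gives local asymptotic stability for fixed, Lipschitz, strictly increasing policies at the individual buses, if the costs satisfy $C_i'(v)=C_{\mathrm o}'(\zeta_iv)$ for a common function $C_{\mathrm o}$. They ask whether more general costs can be handled. The extension to passive networks in [10] keeps the scaling condition. Fixed multivariable neural policies for output tracking appear in [11], and [12] selects online among pretrained controllers to cope with variable inertia. Recently, Yu, Bansal, Jiang, and You [13] combined fixed local monotone policies with twice differentiable strictly convex costs. Their design is primal-dual, so it needs the disturbance or its reconstruction, and it is analyzed for linear flows.

To our knowledge, no earlier result combines frequency-only measurements, general strictly convex costs, and policies that keep changing during operation. We obtain such a result for a modified DAI law whose only required plant information is an upper bound on the largest inertia-to-damping ratio $\tau$. For lossless networks with constant disturbances and optimal line angles below $\pi/2$, our contributions are as follows.

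- **Costs.** With lead $\kappa>\tau$, the stability theorem of [1] holds for all differentiable strictly convex costs, with no restriction on the size of the gains (Corollary 1).
- **Policies.** Stability needs only that the policy output never moves against its input. The Lyapunov function, an invariant neighborhood, and a bound on the frequency nadir are the same for all such policies. We characterize exactly when trajectories in this neighborhood converge, and give conditions for exponential and global convergence (Theorem 2).
- **No lead.** With $\kappa=0$, the same conclusions hold for local policies under an explicit slope limit that does not depend on the costs or the communication weights (Theorem 3).
- **Sharpness.** The threshold $\tau$ cannot be lowered on any network with at least two generators and smooth costs of positive curvature. For local policies it cannot, in general, be lowered below $\tau/2$. The same example shows that online updates can destabilize the controller of [1] (Theorem 4).

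Several ingredients are borrowed. Storage functions built from time derivatives underlie Krasovskii passivity [14], and pairing a signal with its derivative is the idea of the Popov multiplier [15, Ch. 7]. Reaching an optimum through pairwise exchanges is classical in economics [16]. Scheduling a gain on increments is the velocity algorithm of [17]. Our contribution is a Lyapunov function, assembled from these ideas, that contains neither the policy nor the optimal dispatch.

Section II states the model. Section III introduces the controller and proves the main theorem. Section IV applies it to policy classes used in learning, Section V establishes sharpness, and Section VI concludes.

## II. Modelling Approach and Problem Statement

### A. Power System Model

We use the model of [1]. The network is a connected graph with buses $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and lossless lines $\mathcal E$. The buses split into a nonempty set $\mathcal G$ of generators, with inertia $m_i>0$, and a set $\mathcal L$ of loads, with $m_i=0$. Every bus has damping $\alpha_i>0$. Write

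$$
M=\operatorname{diag}(m_i),\qquad A=\operatorname{diag}(\alpha_i),\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^T,\qquad \tau=\max_i\frac{m_i}{\alpha_i}.
$$

Let $\delta\perp\mathbf 1$ be the centered voltage angles and $\omega$ the frequency deviations. We measure $\omega$ in rad/s, which absorbs the factor $2\pi f_0$ of [1] and leaves $\tau$ unchanged.

Each line $e=(i,j)$ has an arbitrary orientation, a coupling strength $b_e>0$, and an angle $\eta_e=\delta_i-\delta_j$. With $U(\delta)=-\sum_eb_e\cos\eta_e$, the dynamics are

$$
\dot\delta=\Pi\omega,\qquad M\dot\omega=r:=p+u-\nabla U(\delta)-A\omega. \tag{1}
$$

Here $p$ is an unknown constant injection and $u$ is the control. Note that $\mathbf 1^T\nabla U=0$ and $\nabla^2U\,\mathbf 1=0$.

We take $x=(\delta,\omega_{\mathcal G},u)$ as the state. The equations $r_{\mathcal L}=0$ determine $\omega_{\mathcal L}$. Hence $\omega$, $r$, and $\dot\eta_e=\omega_i-\omega_j$ are smooth functions of $x$. All norms are Euclidean.

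### B. Control Objective

The desired injection solves the dispatch problem

$$
\min_u\ \sum_iC_i(u_i)\qquad\text{subject to}\qquad \mathbf 1^T(p+u)=0. \tag{2}
$$

**Assumption 1 (Costs and feasibility).** *Each $C_i:\mathbb R\to\mathbb R$ is strictly convex and continuously differentiable. Problem (2) has a minimizer $u^\ast$, and there is $\delta^\ast\perp\mathbf 1$ with $\nabla U(\delta^\ast)=p+u^\ast$ and $\max_e|\eta_e^\ast|<\pi/2$.*

This assumption, also made in [1], is in force throughout. Write $\lambda_i=C_i'(u_i)$ for the marginal costs. A feasible $u$ equals $u^\ast$ exactly when all $\lambda_i$ agree, and we denote their common value by $\lambda^\ast$. The goal is to steer $x$ to $x^\ast=(\delta^\ast,0,u^\ast)$ while leaving the transient as free as possible for learning.

We also consider the *linear case*, by which we mean that $U=\frac12\sum_eb_e\eta_e^2$ and every $C_i'$ maps onto $\mathbb R$. In that case all restrictions on angles are dropped.

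## III. Distributed Averaging Control with Frequency Lead

### A. Review and Modification of DAI

Let $Q_{ij}=Q_{ji}>0$ be the weights of a connected communication graph with links $\mathcal E_Q$, and let $Q_{ij}=0$ otherwise. The controller of [1] is

$$
\dot s_i=-\omega_i-\zeta_i\sum_jQ_{ij}(\lambda_i-\lambda_j),\qquad u_i=\psi_i(s_i). \tag{3}
$$

Its Lyapunov function contains a primitive of $\psi_i$, so it changes whenever the policy does. Its derivative is signed by using the scaling condition. That condition forces the optimal dispatches for all loads onto the line $\zeta_1u_1=\dots=\zeta_nu_n$, and so excludes even the pair of costs $v^2/2$ and $v^2/2+v^4/4$.

We replace the averaging term by a gradient. For each link, consider the cost that its two ends could save by trading with each other:

$$
\phi_{ij}(u)=C_i(u_i)+C_j(u_j)-\min_{w\in\mathbb R}\big[C_i(u_i-w)+C_j(u_j+w)\big],\qquad
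\Phi=\sum_{\{i,j\}\in\mathcal E_Q}Q_{ij}\phi_{ij}. \tag{4}
$$

The function $\Phi$ need not be convex. The following properties will suffice.

**Lemma 1 (Gains from trade).** *The minimum in (4) is attained at a unique $w_{ij}$, which defines the clearing price $\lambda_{ij}:=C_i'(u_i-w_{ij})=C_j'(u_j+w_{ij})$. The function $\Phi$ is nonnegative and continuously differentiable, with*

$$
\partial_i\Phi(u)=\sum_jQ_{ij}(\lambda_i-\lambda_{ij}).
$$

*The conditions $\Pi\lambda=0$, $\Phi(u)=0$, $\nabla\Phi(u)=0$, and $\nabla\Phi(u)\in\operatorname{span}\{\mathbf 1\}$ are equivalent.*

*Proof.* See Appendix A. ∎

For a lead time $\kappa\ge0$, our controller is

$$
\dot s_i=-\omega_i-\sum_jQ_{ij}(\lambda_i-\lambda_{ij}),\qquad \sigma_i=s_i-\kappa\omega_i, \tag{5}
$$

and the policy produces $u$ from $\sigma$. There is still one integrator per bus, and each link solves one scalar monotone equation for its price.

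For $C_i(v)=q_iv^2/2$ one finds $\lambda_i-\lambda_{ij}=q_i(q_iu_i-q_ju_j)/(q_i+q_j)$. Thus, with $\kappa=0$ and linear policies, (5) is classical DAI with weights $Q_{ij}/(q_i+q_j)$.

A *trajectory* is a locally absolutely continuous pair $(x,s)$ satisfying (1) and (5) almost everywhere. Statements about $t\to\infty$ refer to trajectories defined on $[0,\infty)$; existence is treated in Section IV. Along any trajectory,

$$
\dot\sigma=-\big(\omega+\kappa\dot\omega+\nabla\Phi(u)\big). \tag{6}
$$

We do not prescribe the form of the policy. We only restrict how its output moves.

**Assumption 2 (Monotone response).** *For some constant $\underline k\ge0$, $\ \dot u^T\dot\sigma\ge\underline k\|\dot\sigma\|^2$ almost everywhere.*

No upper bound on the gain is imposed. When $\underline k=0$, a policy that ignores its input is allowed, so convergence needs a further condition. We call a trajectory *free of windup* if

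$$
\sup_{T>0}\ \limsup_{t\to\infty}\|\sigma(t+T)-\sigma(t)\|<\infty. \tag{7}
$$

This holds, for example, whenever $\sigma$ is bounded.

### B. Closed-Loop Equilibrium Analysis

The plant and the integrators are at rest exactly where the following continuous function vanishes:

$$
D(x)=\|r\|^2+\|\Pi\omega\|^2+\|\omega+\nabla\Phi(u)\|^2. \tag{8}
$$

**Theorem 1 (Closed-loop equilibrium).** *Among states with $\max_e|\eta_e|<\pi/2$, or among all states in the linear case, $D(x)=0$ if and only if $x=x^\ast$.*

*Proof.* Lemma 1 gives $D(x^\ast)=0$. Conversely, if $D(x)=0$, then $\nabla\Phi(u)=-\omega$ is a multiple of $\mathbf 1$. By Lemma 1, $\omega=0$ and the marginal costs agree. Summing the entries of $r=0$ shows that $u$ is feasible for (2). Hence $u=u^\ast$ and $\nabla U(\delta)=\nabla U(\delta^\ast)$.

The admissible angles form a convex set on which $\nabla^2U$ is the Laplacian of a connected graph with positive weights. So $U$ is strictly convex on this subset of $\mathbf 1^\perp$, and $\delta=\delta^\ast$. ∎

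### C. Lyapunov Stability Analysis

Our Lyapunov function is

$$
V_\kappa(x)=\frac\kappa2\sum_{i\in\mathcal G}\frac{r_i^2}{m_i}+\omega^Tr+\frac12\omega^TA\omega+\frac\kappa2\omega^T\nabla^2U(\delta)\,\omega+\Phi(u). \tag{9}
$$

Fix $\gamma$ with $\max_e|\eta_e^\ast|<\gamma<\pi/2$, put $b_{\min}=\min_eb_e$, and define

$$
\Omega_c=\Big\{x:\ \max_e|\eta_e|\le\gamma,\ V_\kappa(x)\le c\Big\},\qquad
c_\gamma=\min\Big\{\inf_{\max_e|\eta_e|=\gamma}V_\kappa,\ \ \frac{2b_{\min}\cos^3\gamma}{\kappa\sin^2\gamma}\Big\}. \tag{10}
$$

In the linear case, set $\gamma=c_\gamma=\infty$. None of these objects involves the policy.

**Theorem 2 (Stability under all monotone policies).** *Let $\kappa>\tau$. Then $c_\gamma>0$, and for $0<c<c_\gamma$ the set $\Omega_c$ is a compact neighborhood of $x^\ast$. Every trajectory that starts in $\Omega_c$ and satisfies Assumption 2 has the following properties.*

*(i) It stays in $\Omega_c$, and $V_\kappa$ is nonincreasing along it. In particular, $x^\ast$ is stable uniformly over policies, and*

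$$
\omega_i(t)^2\le\frac{2V_\kappa(x(0))}{\alpha_i-m_i/\kappa}\qquad\text{for all } i \text{ and } t. \tag{11}
$$

*(ii) It converges to $x^\ast$ if and only if it is free of windup.*

*(iii) If $\underline k>0$, it converges to $x^\ast$. The convergence is uniform over initial states in $\Omega_c$ and over policies with the same $\underline k$.*

*(iv) If each $C_i'$ is bi-Lipschitz near $u_i^\ast$, then*

$$
\|x(t)-x^\ast\|\le\Gamma e^{-\rho\min\{1,\underline k\}t}\|x(0)-x^\ast\|,
$$

*where $\Gamma,\rho>0$ depend on neither the policy nor the initial state in $\Omega_c$.*

*In the linear case $c$ is arbitrary, so every initial state is covered.*

The proof rests on three lemmas. The first concerns the shape of $V_\kappa$. Completing squares in (9) gives

$$
V_\kappa=\sum_{i\in\mathcal G}\frac{(\kappa r_i+m_i\omega_i)^2}{2\kappa m_i}+\frac12\sum_i\Big(\alpha_i-\frac{m_i}\kappa\Big)\omega_i^2+\frac\kappa2\sum_eb_e\cos\eta_e\,\dot\eta_e^2+\Phi(u), \tag{12}
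$$

with $\cos\eta_e$ replaced by $1$ in the linear case.

**Lemma 2 (Sublevel sets).** *Let $\kappa>\tau$. Where $\max_e|\eta_e|\le\gamma$, the function $V_\kappa$ is nonnegative and vanishes only at $x^\ast$. The sets $\Omega_c$, $c>0$, are compact neighborhoods of $x^\ast$ that shrink to $x^\ast$ as $c\downarrow0$. Moreover, $c_\gamma>0$.*

*Proof.* See Appendix B. ∎

The second lemma is a property of the plant alone. It does not use (5).

**Lemma 3 (Dissipation identity).** *Along any locally absolutely continuous solution $x$ of (1), almost everywhere,*

$$
\dot V_\kappa=\big(\omega+\kappa\dot\omega+\nabla\Phi(u)\big)^T\dot u-\dot\omega^T(\kappa A-M)\dot\omega-\sum_eb_e\dot\eta_e^2\Big[\cos\eta_e+\frac\kappa2\dot\eta_e\sin\eta_e\Big]. \tag{13}
$$

*In the linear case the bracket is replaced by $1$. If $\kappa>\tau$ and $0<c<c_\gamma$, there is $\epsilon_0>0$ such that the last sum is at least $\epsilon_0\|\Pi\omega\|^2$ on $\Omega_c$.*

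*Proof.* See Appendix C. ∎

The third lemma is needed only for the rate.

**Lemma 4 (Quadratic bounds).** *Let $\kappa>\tau$, and let each $C_i'$ be bi-Lipschitz near $u_i^\ast$. For each $c>0$ there are $a_1,a_2,a_3>0$ such that, on $\Omega_c$,*

$$
a_1\|x-x^\ast\|^2\le V_\kappa(x)\le a_2\|x-x^\ast\|^2,\qquad D(x)\ge a_3V_\kappa(x).
$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* The claims about $c_\gamma$ and $\Omega_c$ are in Lemma 2. By (6), the first term of (13) equals $-\dot u^T\dot\sigma$. Since $\kappa A-M\succ0$, for every $c\in(0,c_\gamma)$ there is a policy-independent $\epsilon>0$ such that

$$
\dot V_\kappa\le-\epsilon\big(\dot u^T\dot\sigma+\|\dot\omega\|^2+\|\Pi\omega\|^2\big)\le0 \tag{14}
$$

at almost all times when $x\in\Omega_c$.

(i) Choose $c'\in(c,c_\gamma)$. By (10), the open set $O=\{x:\max_e|\eta_e|<\gamma,\ V_\kappa<c'\}$ satisfies $\Omega_c\subset O\subset\Omega_{c'}$. Until the trajectory leaves $O$, inequality (14) at level $c'$ keeps it in the compact subset $\Omega_c$. It therefore never leaves $O$, and $V_\kappa$ is nonincreasing. Uniform stability follows because the sets $\Omega_c$ shrink to $x^\ast$. Every term of (12) is nonnegative on $\Omega_c$, which gives (11).

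(ii) If $x\to x^\ast$, then $\omega\to0$ and $\dot s\to0$, so the left side of (7) is zero.

Conversely, assume (7). Integrating (14) shows that $\dot\omega$, $\dot\delta=\Pi\omega$, and $r=M\dot\omega$ lie in $L^2(0,\infty)$. By compactness, choose $t_l\to\infty$ with $(\delta,\omega)(t_l)\to(\bar\delta,\bar\omega)$, and fix $T>0$.

By the Cauchy–Schwarz inequality, $(\delta,\omega)(t_l+\cdot)\to(\bar\delta,\bar\omega)$ uniformly on $[0,T]$. Since $\Pi\omega\in L^2$, it follows that $\Pi\bar\omega=0$. Since $r\in L^2$,

$$
u(t_l+\cdot)\to\bar u:=A\bar\omega+\nabla U(\bar\delta)-p\qquad\text{in }L^2(0,T).
$$

Thus $x(t_l+\cdot)$ converges in measure to $\bar x=(\bar\delta,\bar\omega_{\mathcal G},\bar u)\in\Omega_c$. At this state, $\omega=\bar\omega$ and $r=0$. As $\nabla\Phi$ is continuous and $u$ is bounded, bounded convergence in (5) yields

$$
\sigma(t_l+T)-\sigma(t_l)\to-T\big(\bar\omega+\nabla\Phi(\bar u)\big).
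$$

The point $\bar x$ does not depend on $T$, so (7) forces $\bar\omega+\nabla\Phi(\bar u)=0$. Hence $D(\bar x)=0$, and $\bar x=x^\ast$ by Theorem 1. Therefore $V_\kappa(x(t_l+\cdot))\to0$ in measure. Being nonincreasing, $V_\kappa(x(t))$ tends to zero, and $x\to x^\ast$ by Lemma 2.

(iii) We have $r=M\dot\omega$ and $\omega+\nabla\Phi=-\dot\sigma-\kappa\dot\omega$. So $D$ is at most a constant multiple of $\|\dot\sigma\|^2+\|\dot\omega\|^2+\|\Pi\omega\|^2$. By Assumption 2 and (14), there is a policy-independent $\epsilon_1>0$ with

$$
\dot V_\kappa\le-\epsilon_1\min\{1,\underline k\}\,D(x). \tag{15}
$$

Let $0<c''<c$. By Theorem 1 and compactness, $D\ge d>0$ on $\{x\in\Omega_c:V_\kappa\ge c''\}$. Every trajectory therefore lies in $\Omega_{c''}$ after time $c/(\epsilon_1\min\{1,\underline k\}d)$.

(iv) Combine (15) with Lemma 4. This gives $\Gamma=\sqrt{a_2/a_1}$ and $\rho=\epsilon_1a_3/2$. ∎

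**Remark 1 (Step disturbances).** Suppose the system rests at an optimum with line angles at most $\gamma$ in magnitude, and $p$ then changes by $\Delta p$ at generator buses. Immediately afterwards, $\omega=0$, $\Phi=0$, and $r=\Delta p$. Hence $V_\kappa(x(0))=\frac\kappa2\sum_{i\in\mathcal G}\Delta p_i^2/m_i$. If this is below the level $c_\gamma$ for the new load, then (11) bounds the frequency nadir for every admissible policy, trained or not.

**Remark 2 (Exchanging only marginal costs).** For sinusoidal flows, parts (i)–(iii) use only that $\Phi$ is nonnegative, is $C^1$, and satisfies the equivalences in Lemma 1. If each $C_i$ is $C^2$ with $C_i''>0$, then $\Phi=\frac12\sum_{\mathcal E_Q}Q_{ij}(\lambda_i-\lambda_j)^2$ also has these properties, by (20) below. The resulting integrator is that of (3) with $\zeta_i$ replaced by $C_i''(u_i)$. It needs no clearing prices.

## IV. Policy Classes for Reinforcement Learning

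### A. Fixed Policies

Let $u=\psi(\sigma)$, where $\psi:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and satisfies

$$
(\psi(\sigma)-\psi(\sigma'))^T(\sigma-\sigma')\ge\underline k\|\sigma-\sigma'\|^2. \tag{16}
$$

Taking difference quotients gives Assumption 2. The map $\psi$ need not be separable or a gradient. The stacked ReLU networks of [1] have finitely many slopes, all positive, so they satisfy (16) with $\underline k>0$. Appendix E shows that, for $\kappa>\tau$, trajectories from $\Omega_c$ exist for all time.

**Corollary 1 (Removal of the scaling condition).** *Let $\kappa>\tau$ and $u_i=\psi_i(\sigma_i)$, where each $\psi_i$ is Lipschitz, is strictly increasing, and has $u_i^\ast$ in its range. Then $(\delta,\omega,s)=(\delta^\ast,0,\psi^{-1}(u^\ast))$ is locally asymptotically stable. If every $\psi_i$ is onto, it attracts all trajectories starting in $\Omega_c$, for any $c<c_\gamma$.*

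*Proof.* The map $\psi$ is a homeomorphism onto an open set containing $u^\ast$. For small $c$, or for every $c$ if $\psi$ is onto, $\sigma=\psi^{-1}(u)$ and $s=\sigma+\kappa\omega$ are continuous functions on the compact set $\Omega_c$. Thus (7) holds. Conversely, $x$ depends continuously on $(\delta,\omega,s)$. Apply Theorem 2(i) and (ii). ∎

This is the local conclusion of [1, Theorem 2], now for (5) and without any relation between the costs. The range condition is necessary for the equilibrium to exist.

### B. Online Policies

Suppose a learner deploys policies $\psi^0,\psi^1,\dots$ at times $0=t_0<t_1<\cdots$, with $t_l\to\infty$, and keeps the injection continuous:

$$
u(t)=u(t_l)+\psi^l(\sigma(t))-\psi^l(\sigma(t_l)),\qquad t_l\le t\le t_{l+1}. \tag{17}
$$

If all $\psi^l$ satisfy (16) with a common $\underline k>0$, then Theorem 2(iii) applies. No dwell time or derivative measurement is needed, and the training itself need not converge.

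The gain may also vary continuously:

$$
\dot u=K\dot\sigma,\qquad K=\underline kI+XX^T+Y-Y^T. \tag{18}
$$

Assumption 2 holds for any matrices $X$ and $Y$. They may be unconstrained outputs of a recurrent network and may contain exploration noise. Diagonal $X$ and $Y=0$ keep the actuation local. Appendix E gives conditions for existence of trajectories.

### C. Policies Without Lead

Two results remain available when the proportional path is omitted. Call the costs *regular* if each $C_i$ is $C^2$ near $u_i^\ast$ and $q_i:=C_i''(u_i^\ast)>0$.

For regular costs, the implicit function theorem shows that $\lambda_{ij}$ is $C^1$ near $u^\ast$. Its differential at $u^\ast$ is $\frac{q_iq_j}{q_i+q_j}(du_i+du_j)$. Hence $\Phi$ is $C^2$ near $u^\ast$, and

$$
v^T\nabla^2\Phi(u^\ast)v=\sum_{\{i,j\}\in\mathcal E_Q}Q_{ij}\frac{(q_iv_i-q_jv_j)^2}{q_i+q_j}. \tag{19}
$$

This Hessian is positive semidefinite, and its kernel is spanned by the positive vector $(1/q_i)_i$.

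**Theorem 3 (Pure integral control).** *Let $\kappa=0$ in (5), so that $\sigma=s$.*

*(a) Fix constants $0<\bar k_i<\alpha_i/\tau$. Theorem 2 holds for all trajectories that satisfy Assumption 2 and $\dot u_i^2\le\bar k_i\dot u_i\dot s_i$ for every $i$. Here $2\tau$ replaces $\kappa$ in (9)–(11), and the convergence bounds may depend on the $\bar k_i$.*

*(b) Let the costs be regular. Let $u_i=\psi_i(s_i)$ be fixed Lipschitz policies with $\psi_i(s_i^\ast)=u_i^\ast$, each having a positive derivative at $s_i^\ast$. Then $(\delta^\ast,0,s^\ast)$ is locally exponentially stable, whatever the size of these derivatives.*

*Proof.* See Appendix F. ∎

Part (a) covers local policies, fixed or updated as in (17), with slopes in $[0,\bar k_i]$. Part (b) needs no information about the plant.

## V. Sharpness of the Lead Condition

We now show that the condition $\kappa>\tau$ reflects the dynamics and not only our choice of Lyapunov function.

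**Theorem 4 (Instability below the threshold).**

*(a) Let $|\mathcal G|\ge2$ and let the costs be regular. Suppose that $0<\kappa<\tau$, or that $\kappa=0$ and $n\ge3$. Then there are $\underline k>0$ and a periodic, piecewise constant $K(t)$ with $K+K^T=2\underline kI$ such that $x^\ast$ is unstable under $\dot u=K(t)\dot\sigma$.*

*(b) Let all buses be generators with the same inertia, damping, and cost, and let $p=0$. If $0\le\kappa<\tau/2$, there is a periodic gain $k(t)$, taking two positive values, such that the local policy $\dot u_i=k(t)\dot\sigma_i$ has unbounded trajectories starting arbitrarily close to $x^\ast$.*

*Proof.* (a) Choose a pair $S\subset\mathcal G$ containing a bus with $m_i>\kappa\alpha_i$. By (22) in Appendix E, each constant $K$ with $K+K^T\succeq0$ defines a vector field for $x$. This field vanishes at $x^\ast$ and is $C^1$ nearby. Its Jacobian $F_K$ at $x^\ast$ depends continuously on $K$.

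*Coordinates.* In the linearized system, use tildes for deviations and set

$$
z=(\tilde\delta,\omega_{\mathcal G},\tilde u_{\mathcal N\setminus S}),\qquad
y_S=\omega_S+\kappa M_S^{-1}r_S+\big(\nabla^2\Phi(u^\ast)\tilde u\big)_S.
$$

When $z=0$, we have $\omega=0$ and $r_S=\tilde u_S$. Hence

$$
y_S=H\tilde u_S,\qquad H:=\kappa M_S^{-1}+[\nabla^2\Phi(u^\ast)]_{SS}.
$$

The matrix $H$ is positive definite. This is clear for $\kappa>0$, and for $n\ge3$ it follows from the kernel of (19). Thus $(z,y_S)$ are linear coordinates.

*Zero gain.* Let $K=0$. At a point with $z=0$, we have $\dot\omega_S=M_S^{-1}\tilde u_S$ and $\dot r_S=-A_SM_S^{-1}\tilde u_S$. The $(y_S,y_S)$ block of $F_0$ is therefore $EH^{-1}$, where

$$
E=\operatorname{diag}\Big(\frac{m_i-\kappa\alpha_i}{m_i^2}\Big)_{i\in S}.
$$

This block is similar to $H^{-1/2}EH^{-1/2}$. Since $E$ has a positive entry, the block has an eigenvalue $\mu>0$.

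*Fast rotation.* Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and let $K_\beta$ equal $\beta J$ on $S$ and zero elsewhere. Then $\dot{\tilde u}_S=-\beta Jy_S$ and the other injections are constant, so

$$
F_{K_\beta}=F_0+\beta\operatorname{diag}(0,-HJ).
$$

The matrix $HJ$ has trace zero, and hence $(HJ)^2=-(\det H)I$. With $t_\beta=\pi/(\beta\sqrt{\det H})$, it follows that

$$
e^{t_\beta F_{K_\beta}}\to R:=\operatorname{diag}(I,-I)\qquad\text{as }\beta\to\infty.
$$

*Alternation.* For small $h>0$,

$$
(Re^{hF_0})^2=I+h(F_0+RF_0R)+O(h^2).
$$

The matrix $F_0+RF_0R$ is twice the block diagonal part of $F_0$. The right side therefore has an eigenvalue $1+2h\mu+o(h)$. Fix $h$ so that $Re^{hF_0}$ has spectral radius greater than one. By continuity, the same holds for

$$
e^{t_\beta F_{K_\beta+\underline kI}}\,e^{hF_{\underline kI}}
$$

if we first take $\beta$ large and then $\underline k>0$ small.

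This matrix is the derivative at $x^\ast$ of the period map obtained by applying $\underline kI$ for time $h$ and $K_\beta+\underline kI$ for time $t_\beta$. A fixed point of a $C^1$ map is unstable when the derivative there has spectral radius greater than one. This proves (a).

(b) Here $x^\ast=0$. On the subspace where $\delta=0$, $\omega=w\mathbf 1$, and $u\in\operatorname{span}\{\mathbf 1\}$, the flows and averaging terms vanish. With $\nu=\dot w$, the nonlinear system therefore contains the linear system

$$
\dot w=\nu,\qquad m\dot\nu=-\alpha\nu-k(t)(w+\kappa\nu).
$$

Apply $k=\beta/h$ for time $h$. As $h\downarrow0$, the transition map tends to

$$
(w,\nu)\mapsto\big(w,\ e^{-\beta\kappa/m}\nu-gw\big),\qquad g=\frac{1-e^{-\beta\kappa/m}}{\kappa},
$$

where $g=\beta/m$ if $\kappa=0$. Next apply $k=0$ for time $h'$. As $h'\to\infty$, this transition map tends to $(w,\nu)\mapsto(w+\tau\nu,0)$.

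The composition of the two limits has the eigenvalue $1-\tau g$. Since $\kappa<\tau/2$, we can choose $\beta$ with $\tau g>2$. The spectral radius then stays above one for small $h$ and large finite $h'$, and also after the zero gain is replaced by a small positive one. The resulting periodic linear system has unbounded solutions with arbitrarily small initial data. ∎

The averaging term of (3) vanishes on the same subspace. Hence part (b) with $\kappa=0$ applies to the controller of [1]. Alternating as in (17) between two linear policies, each stabilizing on its own, can destabilize it.

## VI. Conclusions

Bilateral clearing prices and a lead $\kappa>\tau$ give DAI control a Lyapunov function that does not depend on the policy. On lossless networks with optimal line angles below $\pi/2$, this extends the local stability theorem of [1] to all differentiable strictly convex costs and to monotone policies that are multivariable or learned online. For regular costs and at least two generators, the threshold $\tau$ is exact.

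Several questions remain. We have not treated the boundary case $\kappa=\tau$, and for local policies we locate the worst-case threshold only between $\tau/2$ and $\tau$. With sinusoidal flows, the guarantee is confined to $\Omega_c$. Line losses, turbine dynamics, and delays lie outside the model, and they should be expected to limit the admissible gains.

## Appendix

### A. Proof of Lemma 1

The function $\hat C_i(v)=C_i(v)-\lambda^\ast v$ is strictly convex and has the minimizer $u_i^\ast$, so it tends to $+\infty$ as $|v|\to\infty$. The objective in (4) differs from $\hat C_i(u_i-w)+\hat C_j(u_j+w)$ by a term independent of $w$. It therefore has a unique minimizer, at which the two marginal costs agree. Taking $w=0$ shows that $\phi_{ij}\ge0$, with equality exactly when $\lambda_i=\lambda_j$.

Write $\phi_{ij}=C_i(u_i)+C_j(u_j)-C_{ij}(u_i+u_j)$, where $C_{ij}(z)=\min_v[C_i(v)+C_j(z-v)]$ is finite and convex. If $\hat v$ is the minimizer at $z$, then $C_{ij}(\cdot)\le C_i(\hat v)+C_j(\cdot-\hat v)$, with equality at $z$. Every subgradient of $C_{ij}$ at $z$ thus equals $C_j'(z-\hat v)$, the clearing price. A finite convex function with a unique subgradient at every point is $C^1$ [18, Sec. 25]. This proves the formula for $\nabla\Phi$.

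If $\lambda_i>\lambda_j$, then $w_{ij}>0$, and so $\lambda_i>\lambda_{ij}>\lambda_j$. If $\lambda_i=\lambda_j$, all three agree. We can therefore write $\lambda_i-\lambda_{ij}=a_{ij}(\lambda_i-\lambda_j)$ with $a_{ij}>0$.

For any positive numbers $a_{ij}$, any $\xi\in\mathbb R$, and any $\lambda\in\mathbb R^n$,

$$
\xi+\sum_jQ_{ij}a_{ij}(\lambda_i-\lambda_j)=0\ \text{ for all }i\quad\Longrightarrow\quad\Pi\lambda=0\ \text{ and }\ \xi=0. \tag{20}
$$

Indeed, suppose $\lambda$ is not constant. By connectivity, some maximizing bus has a neighbor with a smaller value, which gives $\xi<0$. Likewise, some minimizing bus has a neighbor with a larger value, which gives $\xi>0$. So $\lambda$ is constant, and then $\xi=0$. The stated equivalences follow. ∎

### B. Proof of Lemma 2

Where $\max_e|\eta_e|\le\gamma$, every term of (12) is nonnegative. The first two sums form a positive definite quadratic form in $(r_{\mathcal G},\omega)$. Hence $V_\kappa=0$ exactly when $r=0$, $\omega=0$, and $\Phi=0$. By Lemma 1 and Theorem 1, this means $x=x^\ast$.

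On the closed set $\Omega_c$, the quantities $r$, $\omega$, and $\Phi(u)$ are bounded. For sinusoidal flows, the angle constraint bounds $\delta$, since the graph is connected and $\delta\perp\mathbf 1$. Then $u=r+A\omega+\nabla U-p$ is bounded too.

In the linear case, $\mathbf 1^Tu=\mathbf 1^T(r+A\omega-p)$ is bounded on $\Omega_c$. If $u$ were unbounded, some coordinate $u_i$ would therefore tend to $+\infty$ along a sequence in $\Omega_c$. For a communication neighbor $j$, taking $w=1$ in (4) and using convexity gives

$$
\phi_{ij}\ge C_i'(u_i-1)-C_j'(u_j+1).
$$

Since $C_i'$ is onto and $\phi_{ij}$ is bounded, $u_j\to+\infty$. By connectivity every coordinate tends to $+\infty$, a contradiction. So $u$ is bounded. Then $\nabla U(\delta)$ is bounded, and so is $\delta$.

In both cases $\Omega_c$ is compact, and it is a neighborhood of $x^\ast$ by continuity. These nested sets have intersection $\{x^\ast\}$, so they shrink to it. For small $c$ they contain no state with $\max_e|\eta_e|=\gamma$, which gives $c_\gamma>0$. ∎

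### C. Proof of Lemma 3

Differentiating the definition of $r$ gives

$$
\dot r+A\dot\omega+\nabla^2U(\delta)\,\omega=\dot u. \tag{21}
$$

Multiply by $(\omega+\kappa\dot\omega)^T$. Since $r=M\dot\omega$ and $r_{\mathcal L}\equiv0$, the three terms on the left become

$$
\begin{aligned}
(\omega+\kappa\dot\omega)^T\dot r&=\frac{d}{dt}\Big[\omega^Tr+\frac\kappa2\sum_{i\in\mathcal G}\frac{r_i^2}{m_i}\Big]-\dot\omega^TM\dot\omega,\\
(\omega+\kappa\dot\omega)^TA\dot\omega&=\frac{d}{dt}\Big[\frac12\omega^TA\omega\Big]+\kappa\dot\omega^TA\dot\omega,\\
(\omega+\kappa\dot\omega)^T\nabla^2U\,\omega&=\sum_eb_e\cos\eta_e\,(\dot\eta_e^2+\kappa\dot\eta_e\ddot\eta_e)\\
&=\frac{d}{dt}\Big[\frac\kappa2\sum_eb_e\cos\eta_e\,\dot\eta_e^2\Big]+\sum_eb_e\dot\eta_e^2\Big[\cos\eta_e+\frac\kappa2\dot\eta_e\sin\eta_e\Big].
\end{aligned}
$$

Adding these identities and using $\dot\Phi=\nabla\Phi^T\dot u$ yields (13). In the linear case $\nabla^2U$ is constant, and the cubic term is absent.

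For sinusoidal flows, (12) gives $\dot\eta_e^2\le2c/(\kappa b_{\min}\cos\gamma)$ on $\Omega_c$. By (10),

$$
\frac\kappa2|\dot\eta_e\sin\eta_e|\le\sin\gamma\sqrt{\frac{\kappa c}{2b_{\min}\cos\gamma}}\le\cos\gamma\,\sqrt{\frac{c}{c_\gamma}}.
$$

Each bracket in (13) is thus at least $(1-\sqrt{c/c_\gamma})\cos\gamma>0$. In both cases, connectivity shows that $\sum_eb_e\dot\eta_e^2$ is at least a positive multiple of $\|\Pi\omega\|^2$. ∎

### D. Proof of Lemma 4

The functions $V_\kappa$, $D$, and $\|x-x^\ast\|^2$ are continuous on the compact set $\Omega_c$ and positive away from $x^\ast$. It therefore suffices to prove the bounds near $x^\ast$. We write $\lesssim$ and $\asymp$ for inequalities and equivalences up to positive constants there. Put

$$
Z=\|r\|^2+\|\omega\|^2+\|\Pi\lambda\|^2.
$$

We show that $V_\kappa\asymp Z$, $Z\lesssim D$, and $Z\asymp\|x-x^\ast\|^2$.

Choose $\varepsilon>0$ and $0<\ell_0\le\ell_1$ such that the difference quotients of every $C_i'$ lie in $[\ell_0,\ell_1]$ within distance $2\varepsilon$ of $u_i^\ast$. Suppose $|u_i-u_i^\ast|\le\varepsilon$ for all $i$. After an optimal trade on a link, the two marginal costs agree, so the two deviations from $u^\ast$ have the same sign. Their sum has magnitude at most $2\varepsilon$. Both allocations therefore stay in the intervals just chosen.

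*Comparison of $V_\kappa$ and $Z$.* Orient a link so that $w=w_{ij}\ge0$. Both $\lambda_i-\lambda_{ij}$ and $\lambda_{ij}-\lambda_j$ lie in $[\ell_0w,\ell_1w]$, and

$$
\phi_{ij}=\int_0^w\big[C_i'(u_i-v)-C_j'(u_j+v)\big]\,dv\in[\ell_0w^2,\ell_1w^2].
$$

Hence $\Phi\asymp\sum_{\mathcal E_Q}(\lambda_i-\lambda_j)^2\asymp\|\Pi\lambda\|^2$. With (12), this gives $V_\kappa\asymp Z$.

*Comparison of $Z$ and $D$.* By the same estimates, the coefficients $a_{ij}$ of Appendix A can be taken in $[\ell_0/(2\ell_1),1]$. Consider the norm of the vector with entries $\xi+\sum_jQ_{ij}a_{ij}(\lambda_i-\lambda_j)$. By (20), it is positive on the compact set where all $a_{ij}$ lie in this interval, $\lambda\perp\mathbf 1$, and $\xi^2+\|\lambda\|^2=1$. Homogeneity then gives

$$
\xi^2+\|\Pi\lambda\|^2\lesssim\|\xi\mathbf 1+\nabla\Phi(u)\|^2.
$$

Take $\xi=\mathbf 1^T\omega/n$. Since $\xi\mathbf 1=\omega-\Pi\omega$, we obtain $Z\lesssim D$.

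*Comparison of $Z$ and the distance.* The functions $r$, $\omega$, and $\Pi\lambda$ are Lipschitz near $x^\ast$ and vanish there, so $Z\lesssim\|x-x^\ast\|^2$. Conversely, put $\tilde u=u-u^\ast$. Splitting $\lambda-\lambda^\ast\mathbf 1$ into $\Pi\lambda$ and its mean gives

$$
\ell_0\|\tilde u\|^2\le\tilde u^T(\lambda-\lambda^\ast\mathbf 1)\le\|\tilde u\|\big(\|\Pi\lambda\|+\ell_1|\mathbf 1^T\tilde u|\big).
$$

Since $\mathbf 1^T\tilde u=\mathbf 1^T(r+A\omega)$, we get $\|\tilde u\|^2\lesssim Z$. Finally, $\nabla U(\delta)-\nabla U(\delta^\ast)=\tilde u-r-A\omega$, and $U$ is strongly convex on $\mathbf 1^\perp$ near $\delta^\ast$. Hence $\|\delta-\delta^\ast\|^2\lesssim Z$. ∎

### E. Existence of Trajectories

For a fixed policy satisfying (16), the load frequencies solve

$$
A_{\mathcal L}\omega_{\mathcal L}-\psi_{\mathcal L}(s-\kappa\omega)=p_{\mathcal L}-\nabla_{\mathcal L}U(\delta).
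$$

The left side is continuous and strongly monotone in $\omega_{\mathcal L}$, with modulus at least $\min_i\alpha_i$. There is thus a unique solution, and it is locally Lipschitz in $(\delta,\omega_{\mathcal G},s)$. What remains is an ordinary differential equation with continuous right side, so Peano's theorem gives local trajectories. For (17), apply this on each interval.

For (18), let $P$ be diagonal with entries $0$ on $\mathcal G$ and $1/\alpha_i$ on $\mathcal L$. By (6) and the load rows of (21), $\dot\sigma=-y(x)-\kappa P\dot u$, where

$$
y_i=\omega_i+\partial_i\Phi+\kappa\cdot\begin{cases}r_i/m_i,&i\in\mathcal G,\\-(\nabla^2U\,\omega)_i/\alpha_i,&i\in\mathcal L.\end{cases}
$$

If $K+K^T\succeq0$, then $I+\kappa KP$ is invertible. Indeed, multiplying $v+\kappa KPv=0$ by $(Pv)^T$ gives $Pv=0$, and hence $v=0$. Thus (18) is equivalent to

$$
\dot u=-(I+\kappa KP)^{-1}K\,y(x). \tag{22}
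$$

Carathéodory's theorem gives local trajectories whenever $K(t,x,s)$ is locally bounded, measurable in $t$, and continuous in $(x,s)$. If $K$ depends on the history, Theorem 2 applies to whichever trajectories the policy generates.

The proof of Theorem 2(i) is valid on any interval of existence. It keeps $x$, and therefore $\dot s$, bounded. So the local trajectories constructed above extend to $[0,\infty)$ when $\kappa>\tau$ and $x(0)\in\Omega_c$ with $c<c_\gamma$. The same holds under the hypotheses of Theorem 3(a). Uniqueness is never used. ∎

### F. Proof of Theorem 3

(a) Lemmas 2–4 do not involve the controller, so they hold with parameter $2\tau$. Since now $\dot s=-(\omega+\nabla\Phi)$, and since $2\tau A-M\succeq\tau A$, Lemma 3 gives, on $\Omega_c$,

$$
\dot V_{2\tau}\le-\dot u^T\dot s+2\tau\dot\omega^T\dot u-\tau\dot\omega^TA\dot\omega-\epsilon_0\|\Pi\omega\|^2.
$$

Choose $\vartheta\in(0,1)$ with $\tau\bar k_i\le\vartheta^2\alpha_i$ for all $i$. Then

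$$
2\tau\dot\omega_i\dot u_i\le\vartheta\tau\alpha_i\dot\omega_i^2+\frac{\tau}{\vartheta\alpha_i}\dot u_i^2\le\vartheta\big(\tau\alpha_i\dot\omega_i^2+\dot u_i\dot s_i\big).
$$

Hence (14) holds for $V_{2\tau}$. After (14), the proof of Theorem 2 uses the controller only through (5), (6), and Assumption 2. Those steps remain valid with zero lead.

(b) Put $K=\operatorname{diag}(\psi_i'(s_i^\ast))$ and $L^\ast=\nabla^2U(\delta^\ast)$. The closed-loop vector field is continuous, and it is differentiable at the equilibrium. With $\tilde u=K\tilde s$, its linearization is

$$
\dot{\tilde\delta}=\Pi\omega,\qquad M\dot\omega=\tilde u-L^\ast\tilde\delta-A\omega,\qquad\dot{\tilde u}=-K\big(\omega+\nabla^2\Phi(u^\ast)\tilde u\big).
$$

By (19), this is linearized classical DAI, and the usual energy argument [4], [5] applies. The positive definite function $W=\frac12(\omega^TM\omega+\tilde\delta^TL^\ast\tilde\delta+\tilde u^TK^{-1}\tilde u)$ satisfies

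$$
\dot W=-\omega^TA\omega-\tilde u^T\nabla^2\Phi(u^\ast)\tilde u\le0.
$$

Along a solution with $\dot W\equiv0$, we have $\omega\equiv0$ and $\tilde u=L^\ast\tilde\delta$, so $\mathbf 1^T\tilde u=0$. Also, $\tilde u$ is a multiple of the positive vector $(1/q_i)_i$. Hence $\tilde u=0$ and $\tilde\delta=0$. By LaSalle's principle the linearization is Hurwitz, which implies local exponential stability. ∎
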